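# Local and Global Inference for Nonparanormal Graphical Models with Unbounded Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies edge tests, confidence intervals and confidence subgraphs for high dimensional nonparanormal graphical models. Existing root-$n$ theory requires the degrees of the nodes involved to be $o(\sqrt n/\log d)$. We show that degree can be replaced by local connectivity $\kappa$, the number of nodes that must be removed to block all short indirect paths between two given nodes. Assuming only bounded eigenvalues, we construct a rank based estimator of each off-diagonal entry of the latent precision matrix that is asymptotically normal whenever $\kappa\log(dn)=o(\sqrt n)$. With a suitable sample split, its variance does not exceed the semiparametric information bound. Both nodes may have more than $n$ neighbors, and the separating nodes need not be known. The theory covers all forests and all graphs of large girth, although the precision matrix cannot be estimated consistently even on stars. We also construct confidence subgraphs, and prove that the dependence on $\kappa$ is optimal.

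## 1 Introduction

Graphical models describe conditional independence among the coordinates of a random vector $X\in\mathbb R^d$. In the nonparanormal model (Liu et al., 2009), unknown increasing transformations of the coordinates are jointly $N(0,\Sigma)$, and the graph $G$ is the support of $\Theta=\Sigma^{-1}$. Liu et al. (2012) and Xue and Zou (2012) showed how to estimate a sparse $\Theta$ from the ranks of $n\ll d$ observations.

Gu et al. (2015) considered two inferential problems in this model: (1) tests and confidence intervals for one entry $\Theta_{jk}$, and (2) a confidence subgraph $\widehat G$, for which $\mathbb P(\widehat G\subseteq G)\ge1-\alpha$ in the limit. Their main results (Theorems 4.7, 4.11 and 4.14) require every column of $\Theta$ to have at most $s$ nonzero entries, with $s\log d=o(\sqrt n)$; see their Remark 4.6. They also assume bounded eigenvalues, bounded matrix $\ell_1$ norms of $\Sigma$ and $\Theta$, and a nondegenerate Kendall kernel. The degree condition excludes networks with large hubs. It arises because the bias is bounded through the errors made in estimating columns of $\Theta$. We show that these columns need not be estimated consistently at all.

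First, we replace $s$ by a local connectivity $\kappa_{jk}\le s$, and drop the $\ell_1$ norm and nondegeneracy assumptions. Only short paths count toward $\kappa_{jk}$, and weak edges count only fractionally. In particular, $\kappa_{jk}\le2$ in every forest and in every graph of girth at least $C\log n$, whatever the degrees. We prove a normal approximation with error $O(\kappa_{jk}\log(dn)/\sqrt n)$. To our knowledge this is new even for Gaussian data. We also obtain an asymptotic variance that is at most the semiparametric bound.

Second, we construct confidence subgraphs under conditions on the connectivity of nonadjacent pairs only. When $d\ge n^c$, it suffices that $\kappa_{jk}^2\log d=o(n)$ uniformly over those pairs. Under stronger scaling, a multiplier bootstrap gives simultaneous intervals with asymptotically exact coverage.

Third, we prove a matching lower bound of order $\kappa\log d/n$. It holds even when the two nodes have no common neighbor and all other nodes have degree at most two.

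### 1.1 Further Comparison with Related Work

The closest improvement of Gu et al. (2015) is ROCKET (Barber and Kolar, 2018); see also Neykov et al. (2018). ROCKET allows growing $\ell_1$ norms and covers the larger transelliptical family, which we do not treat. However, it needs columns $j$ and $k$ of $\Theta$ both to be approximately sparse and estimable at sparse rates. The Gaussian theory of Ren et al. (2015) and Janková and van de Geer (2017) also rests on column sparsity. Zhao (2026) gives a sharp entrywise expansion of the normal scores correlation matrix. Our decorrelation vectors can be dense, so we need control in operator norm instead.

In linear regression, one of the two nuisance vectors may be dense if the other is sparse (Javanmard and Montanari, 2014; Bradic et al., 2022). For a graph, this means that one endpoint has small degree, which is a special case of small $\kappa_{jk}$. Ma et al. (2017) allow dense blocks with sparse interactions when the blocks are known. Lin et al. (2026) treat dense Gaussian models under alignment and low effective dimension.

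Small separators have been used for graph recovery by Anandkumar et al. (2012), who introduced local separation for walk-summable models, and by Soh and Tatikonda (2019). Our definition of $\kappa_{jk}$ builds on theirs. Their algorithms search over conditioning sets and yield consistency and error bounds. Ours performs no search and yields a limiting distribution.

### 1.2 Organization of the Paper

Section 2 defines the model and local connectivity. Section 3 describes the procedures, Section 4 states the theorems, and Section 5 concludes. All proofs are in Appendices A and B.

### 1.3 Notation

We write $[d]=\{1,\dots,d\}$ and $L=\log(dn)$. The vector $e_j$ is the $j$th coordinate vector, $\|\cdot\|_q$ is the $\ell_q$ norm, and $\partial\|x\|_1$ is the subdifferential of the $\ell_1$ norm at $x$. For matrices, $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_{\max}$ is the largest absolute entry. Index sets as subscripts select subvectors and submatrices. The standard normal distribution function and density are $\Phi$ and $\phi$. Sample covariances are centered and divided by the sample size. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the eigenvalue bound $\nu$ in Assumption 4.1. The same holds for three large constants $C_\ell,C_\lambda,C_0$, which are fixed in the proofs in that order.

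## 2 Nonparanormal Graphical Models

We observe independent copies $X_1,\dots,X_n$ of a vector $X$ such that $Z=f(X)\sim N(0,\Sigma)$. Here $f$ applies an unknown strictly increasing function $f_a$ to each coordinate $a$, and $\Sigma$ has unit diagonal. Nodes $a\ne b$ are adjacent in $G$ when $\Theta_{ab}\ne0$.

**Definition 2.1.** Let $\ell=\lceil C_\ell\log n\rceil$ and $j\ne k$. A *cut* is a node set $S\subseteq[d]\setminus\{j,k\}$ together with an edge set $F$ having the following property: after deleting $S$, $F$ and the edge $\{j,k\}$ if present, the distance from $j$ to $k$ exceeds $\ell$. The *local connectivity* is

$$\kappa_{jk}=1+\min_{(S,F)}\Big\{|S|+\sqrt{n/L}\sum_{\{a,b\}\in F}|\Theta_{ab}|\Big\},$$

where the minimum is over all cuts.

**Remark 2.2.** Particular cuts give the following bounds.

(a) By Menger's theorem, $\kappa_{jk}-1$ is at most the largest number of internally disjoint indirect paths from $j$ to $k$. Hence $\kappa_{jk}\le1+\min(\deg j,\deg k)\le s$.

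(b) Deleting the strong neighbors and the weak edges of $j$ gives $\kappa_{jk}\le1+\sum_{a\ne j}\min(1,|\Theta_{ja}|\sqrt{n/L})$. Thus capped $\ell_1$ sparsity (Ren et al., 2015) of either column suffices.

(c) If $G$ is the union of two arbitrary graphs sharing $K$ nodes, then $\kappa_{jk}\le K+1$ for unshared nodes on opposite sides. This remains true when the edge $\{j,k\}$ is added.

(d) If $G$ has no cycle of length at most $2\ell$, then any two nodes are joined by at most one path of length at most $\ell$. Hence $\kappa_{jk}\le2$ for all pairs. Examples include all forests, and $n$-regular graphs with $\log d=O(\log^2n)$ (Erdős and Sachs, 1963).

## 3 Inference for Nonparanormal Graphical Models

We use $m\le n/2$ observations for training, and a hold-out set $\mathcal H$ of size $N=n-m$ for inference. Put

$$\delta=\sqrt{L/m},\qquad\lambda=C_\lambda\delta,\qquad t_0=\lceil4\nu^2\log(4/\lambda)\rceil.$$

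From the training sample take disjoint batches $\mathcal I_0,\dots,\mathcal I_{t_0}$ of sizes $m_0=\lceil m/2\rceil$ and $m_t=\lfloor m/(4t^2)\rfloor$ for $t\ge1$.

### 3.1 Local Graph Inference: Decorrelation Vectors

Let $\widehat F_a$ be the empirical distribution function of coordinate $a$ in $\mathcal I_0$, and let $\tau=100L/m_0$. Following Liu et al. (2009), but with a different truncation level, set

$$\widehat f_a=\Phi^{-1}\big(\max\{\tau,\min(\widehat F_a,1-\tau)\}\big),\qquad Y_i=\widehat f(X_i).$$

Let $\widehat V_t$ be the sample covariance of the $Y_i$ in $\mathcal I_t$.

To motivate the next step, take any vectors $u,v$ and write $g=\Sigma u-e_j$ and $h=\Sigma v-e_k$. Then

$$u_k+v_j-u^\top\Sigma v=\Theta_{jk}-g^\top\Theta h. \tag{3.1}$$

The usual bound on $g^\top\Theta h$ requires $u$ or $v$ to be close to a column of $\Theta$. Suppose instead that $u$ and $v$ approximately satisfy the optimality conditions of a *population* Lasso. We show that $g$ is then small on the far side of any cut, and $h$ is small on the near side. This forces $g^\top\Theta h=O(\kappa_{jk}\lambda^2)$, even when $\|g\|_2$ and $\|h\|_2$ are of order one.

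The following recursion produces such vectors without any sparsity assumption. For each $j$, start from $u^0=0$ and $\widehat g^{\,0}=-e_j$. With $\mu_t=\lambda t/\{4(t+1)\}$, compute for $t=1,\dots,t_0$

$$\Delta^t=\arg\min_\Delta\Big\{\langle\widehat g^{\,t-1},\Delta\rangle+\nu\|\Delta\|_2^2+\lambda\|u^{t-1}+\Delta\|_1+\mu_{t-1}\|\Delta\|_1\Big\}, \tag{3.2}$$

$$u^t=u^{t-1}+\Delta^t,\qquad\widehat g^{\,t}=\widehat g^{\,t-1}+\widehat V_t\Delta^t.$$

The output is $u^{(j)}=u^{t_0}$. Problem (3.2) separates over coordinates, so the recursion costs $O(md)$ operations for each $j$.

This is a proximal gradient method for the columnwise loss of Liu and Luo (2015). It uses a recursive gradient estimate (Nguyen et al., 2017) and a dry friction term $\mu_{t-1}\|\Delta\|_1$ (Adly and Attouch, 2020). Here the friction increases just enough to absorb the sampling error of each new batch.

### 3.2 Local Graph Inference: Confidence Interval

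Let $\bar Y$ and $\widehat V$ be the sample mean and covariance of the $Y_i$ in $\mathcal H$. For $j\ne k$, write $u=u^{(j)}$ and $v=u^{(k)}$, and define

$$\psi_{jk}(y)=\tfrac12(u_ky_k^2+v_jy_j^2)-(u^\top y)(v^\top y),$$

$$\widehat\Theta_{jk}=\frac{u_k+v_j}2+\frac1N\sum_{i\in\mathcal H}\psi_{jk}(Y_i-\bar Y),\qquad\widehat\sigma_{jk}^2=(u^\top\widehat Vu)(v^\top\widehat Vv)+\widehat\Theta_{jk}^2(2+\widehat V_{jk}^2).$$

Thus $\widehat\Theta_{jk}$ is the de-sparsified form $u_k+v_j-u^\top\widehat Vv$ of Janková and van de Geer (2017), plus a correction for the scales of $\widehat f_j$ and $\widehat f_k$. With $z_\alpha=\Phi^{-1}(1-\alpha/2)$, the confidence interval is

$$\widehat\Theta_{jk}\pm z_\alpha\widehat\sigma_{jk}/\sqrt N. \tag{3.3}$$

The edge test rejects $H_0:\Theta_{jk}=0$ when this interval excludes zero.

### 3.3 Global Graph Inference: Confidence Subgraph

For a critical value $c$, let $\widehat G(c)$ consist of the pairs with $\sqrt N|\widehat\Theta_{jk}|>c\,\widehat\sigma_{jk}$. Besides explicit critical values, we consider a multiplier bootstrap, as do Gu et al. (2015). For each pair, standardize the numbers $\psi_{jk}(Y_i-\bar Y)$, $i\in\mathcal H$, to sample mean zero and sample variance one, and call the results $\widehat\psi_{ijk}$. Let $\widehat c(\alpha)$ be the $(1-\alpha)$ quantile, given the data, of

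$$\max_{j<k}\Big|N^{-1/2}\sum_{i\in\mathcal H}\gamma_i\widehat\psi_{ijk}\Big|,$$

where the $\gamma_i$ are independent standard normal variables.

## 4 Theory of Local and Global Inference

### 4.1 Distribution of the Studentized Estimator

We make one assumption on the model and one on the training size.

**Assumption 4.1.** The eigenvalues of $\Sigma$ lie in $[1/\nu,\nu]$ for a known constant $\nu>1$.

**Assumption 4.2.** $C_0L\le m\le n/2$.

Define

$$W_{jk}=\frac{\sqrt N(\widehat\Theta_{jk}-\Theta_{jk})}{\widehat\sigma_{jk}},\qquad r_{jk}=\frac{\kappa_{jk}L\sqrt n}m,\qquad\sigma_{jk}^{*2}=\Theta_{jj}\Theta_{kk}+\Theta_{jk}^2(2+\Sigma_{jk}^2).$$

Our main result is nonasymptotic and holds for every graph.

**Theorem 4.3.** Under Assumptions 4.1 and 4.2, for all $j\ne k$ and $x\in\mathbb R$,

$$\Phi(x-Cr_{jk})-C(dn)^{-4}\le\mathbb P(W_{jk}\le x)\le\Phi(x+Cr_{jk})+C(dn)^{-4}. \tag{4.1}$$

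Moreover, with probability at least $1-C(dn)^{-4}$, all pairs satisfy

$$1/C\le\widehat\sigma_{jk}^2\le C,\qquad\widehat\sigma_{jk}^2\le\sigma_{jk}^{*2}+C\sqrt{\kappa_{jk}L/m}. \tag{4.2}$$

**Remark 4.4.** In fixed dimension, the efficient influence function for $\Sigma_{ab}$ is $Z_aZ_b-\Sigma_{ab}(Z_a^2+Z_b^2)/2$ (Klaassen and Wellner, 1997; Segers et al., 2014). By the delta method, the one for $\Theta_{jk}$ is $\Theta_{jk}(Z_j^2+Z_k^2)/2-(\Theta Z)_j(\Theta Z)_k$, which has variance $\sigma_{jk}^{*2}$. So $\sigma_{jk}^{*2}$ is the semiparametric information bound. The variance in Theorem 4.11 of Gu et al. (2015) is that of the inverted Kendall estimator, which is regular, and is therefore at least $\sigma_{jk}^{*2}$.

### 4.2 Confidence Interval and Asymptotic Power

**Corollary 4.5.** Suppose Assumptions 4.1 and 4.2 hold and $r_{jk}\to0$. Then $\sup_x|\mathbb P(W_{jk}\le x)-\Phi(x)|\le Cr_{jk}$. The interval (3.3) has limiting coverage $1-\alpha$, and the edge test has limiting size $\alpha$. Its power is at least

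$$\beta_\alpha\big(\sqrt N\,\Theta_{jk}/\sigma^*_{jk}\big)-o(1),\qquad\text{where }\beta_\alpha(x)=\Phi(x-z_\alpha)+\Phi(-x-z_\alpha).$$

**Remark 4.6.** Take $m=\lfloor\epsilon n\rfloor$ for a fixed $\epsilon\in(0,1/2]$. The condition becomes

$$\kappa_{jk}\log(dn)=o(\sqrt n).$$

No knowledge of $\kappa_{jk}$ is needed, and the interval is asymptotically at most $(1-\epsilon)^{-1/2}$ times as wide as the efficient one. Given a bound $K\ge\kappa_{jk}$ with $KL=o(\sqrt n)$, the choice $m=\lceil n(KL/\sqrt n)^{1/2}\rceil$ gives both $r_{jk}\to0$ and $N/n\to1$, which removes this factor.

### 4.3 Theoretical Property of Confidence Subgraph

Let $r_0$ be the maximum of $r_{jk}$ over nonadjacent pairs, and $r_1$ the maximum over all pairs.

**Theorem 4.7.** Suppose Assumptions 4.1 and 4.2 hold, $n,d\to\infty$, and $\epsilon>0$ and $\alpha\in(0,1)$ are fixed.

(a) If $r_0=o(\sqrt{\log d})$ and $c=(2+\epsilon)\sqrt{\log d}$, then $\mathbb P(\widehat G(c)\subseteq G)\to1$. If also $r_1=o(\sqrt{\log d})$, then with probability tending to one $\widehat G(c)$ contains every edge with $|\Theta_{jk}|\ge(4+3\epsilon)\sigma^*_{jk}\sqrt{\log d/N}$.

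(b) If $r_0\sqrt{\log d}\to0$ and $c=\Phi^{-1}(1-\alpha/\{d(d-1)\})$, then $\liminf\mathbb P(\widehat G(c)\subseteq G)\ge1-\alpha$.

(c) If $r_1\sqrt L\to0$ and $L^5=o(n)$, then

$$\sup_{\alpha'\in(0,1)}\Big|\mathbb P\Big(\max_{j<k}|W_{jk}|\le\widehat c(\alpha')\Big)-(1-\alpha')\Big|\to0,$$

and hence $\liminf\mathbb P(\widehat G(\widehat c(\alpha))\subseteq G)\ge1-\alpha$.

For $m\asymp n$ and $L\asymp\log d$, the containment in part (a) requires only $\max\kappa_{jk}^2\log d=o(n)$ over nonadjacent pairs. This is weaker than $s\log d=o(\sqrt n)$ even when connectivity and degree coincide. Part (c) requires $\max\kappa_{jk}\log^{3/2}d=o(\sqrt n)$. The extra factor $\sqrt{\log d}$ relative to Remark 4.6 comes from Gaussian anti-concentration.

### 4.4 Optimality

**Theorem 4.8.** Fix $\nu>1$ and let $n,d\to\infty$. All models below satisfy Assumption 4.1.

(a) Fix $\epsilon\in(0,1/2)$ and an integer $p\ge1$, and let $K$ be an integer with $1\le K\le d^{1/2-\epsilon}$. There are a constant $c=c(\nu,\epsilon,p)>0$, a model $P_1$, and a finite family $\mathcal P_0$ such that:

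- under $P_1$, the graph is a union of disjoint paths and $|\Theta_{12}|\ge c\min(1,K\log d/n)$;
- under each $P\in\mathcal P_0$, $\Theta_{12}=0$, nodes 1 and 2 have degree $K$ and are joined by $K$ internally disjoint paths of length $p+1$, and all other degrees are at most two;
- every test satisfies $P_1(\text{reject})\le\max_{P\in\mathcal P_0}P(\text{reject})+o(1)$.

(b) If $d\ge n^3$, no estimator of $\Theta_{11}$ is uniformly consistent over models whose graph is a star together with isolated nodes.

Suppose $L\asymp\log d$, $K\le d^{1/2-\epsilon}$ and $K\log d=o(n)$. Theorem 4.3 with $m=\lfloor n/2\rfloor$, part (a), and the parametric lower bound show that the minimax rate in probability for $\Theta_{12}$ over $\{\kappa_{12}\le K+1\}$ is

$$n^{-1/2}+K\log d/n.$$

Part (a) also shows that no test has the size and power of Corollary 4.5 over this class unless $K\log d=o(\sqrt n)$.

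Part (b) shows that no initial estimator can satisfy Assumption 4.3 of Gu et al. (2015) uniformly over forests. Nevertheless, Corollary 4.5 applies to every off-diagonal entry of every forest as soon as $L=o(\sqrt n)$.

## 5 Conclusions

Root-$n$ inference on an edge of a nonparanormal graph requires only that few nodes carry the short paths between its endpoints. Under this condition we obtained tests, confidence intervals of at most efficient width, and confidence subgraphs, with an optimal rate. The procedures differ from those of Gu et al. (2015) in that they split the sample and use an upper bound $\nu$. We have not optimized the constants or studied finite sample performance.

## A Proof of Results in Section 4

### A.1 Proof of Theorem 4.3

We use three lemmas, which are proved in Appendix B. The first shows that estimating the marginals perturbs the graph structure only at second order.

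**Lemma A.1.** With probability at least $1-5de^{-10L}$, the following holds conditionally on the batch $\mathcal I_0$. For a new observation $X$, let $Y=\widehat f(X)$, $\widetilde Y=Y-\mathbb EY$ and $V=\operatorname{Cov}(Y)$. Then for all $x\in\mathbb R^d$,

$$\mathbb E\exp(x^\top\widetilde Y)\le\exp(C\|x\|_2^2),\qquad\mathbb E\{x^\top(\widetilde Y-Z)\}^2\le C\delta^2\|x\|_2^2. \tag{A.1}$$

Moreover, there is $D=\operatorname{diag}(D_1,\dots,D_d)$ with $\max_a|D_a-1|\le C\delta$ such that $\Gamma=D\Sigma D$ satisfies $\|V-\Gamma\|_2\le C\delta^2$.

We work on this event and put $\Omega=\Gamma^{-1}=D^{-1}\Theta D^{-1}$. For $C_\lambda\ge1$ and $C_0$ large, we have $D_a^2\in[1/2,2]$ and

$$\tfrac1{2\nu}I\preceq\Gamma\preceq2\nu I,\qquad|\Omega_{ab}|\le2|\Theta_{ab}|,\qquad\sqrt{L/n}\le\delta\le\lambda\le1/4. \tag{A.2}$$

Let $\bar Y'$ and $\widehat V'$ be the sample mean and covariance of a fresh batch of size $n'\ge L$. By (A.1) and Bernstein's inequality, for fixed $x,y$,

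$$|x^\top(\bar Y'-\mathbb EY)|\le C\|x\|_2\sqrt{L/n'},\qquad|x^\top(\widehat V'-V)y|\le C\|x\|_2\|y\|_2\sqrt{L/n'} \tag{A.3}$$

with probability at least $1-Ce^{-10L}$.

The second lemma gives the population optimality conditions.

**Lemma A.2.** With conditional probability at least $1-Ce^{-8L}$, for every $j$ the vectors $u=u^{(j)}$ and $g=\Gamma u-e_j$ satisfy

$$\|g\|_\infty\le2\lambda,\qquad u_ag_a\le-\lambda|u_a|/4\quad\text{for all }a\in[d]. \tag{A.4}$$

The third lemma is deterministic. It is the only place where the graph enters.

**Lemma A.3.** Assume (A.2). Let $g=\Gamma u-e_j$ and $h=\Gamma v-e_k$ with $j\ne k$, and suppose that $(u,g)$ and $(v,h)$ both satisfy (A.4). Then $\|u\|_2\le2\nu$ and $1/8\le u^\top\Gamma u\le\Omega_{jj}$, and likewise for $v$. Moreover, with $\kappa=\kappa_{jk}$,

$$|u_k+v_j-u^\top\Gamma v-\Omega_{jk}|\le C\kappa\lambda^2,\qquad|u_k-\Omega_{jk}|+|v_j-\Omega_{jk}|\le C\sqrt\kappa\,\lambda. \tag{A.5}$$

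*Proof of Theorem 4.3.* Condition on a training sample for which Lemmas A.1 and A.2 hold. Fix $j\ne k$ and drop these subscripts from $\psi$, $\kappa$, $r$ and $\widehat\sigma$. Put

$$\sigma^2=\operatorname{Var}\psi(\widetilde Y),\qquad U_{jk}=\frac1{\sigma\sqrt N}\sum_{i\in\mathcal H}\{\psi(\widetilde Y_i)-\mathbb E\psi(\widetilde Y)\}.$$

Since $\psi$ is a quadratic form,

$$\widehat\Theta_{jk}-\Theta_{jk}=\frac{\sigma U_{jk}}{\sqrt N}+\underbrace{\tfrac12(u_k+v_j)+\mathbb E\psi(\widetilde Y)-\Theta_{jk}}_{\text{(i)}}-\underbrace{\psi(\bar Y-\mathbb EY)}_{\text{(ii)}}. \tag{A.6}$$

**Bounding term (i).** Replacing $V$ by $\Gamma$ costs $O(\delta^2)$. Using (A.5) and $D_a^2-1=O(\delta)$, we get

$$\begin{aligned}\tfrac12(u_k+v_j)+\mathbb E\psi(\widetilde Y)&=u_k+v_j-u^\top\Gamma v+\tfrac12u_k(D_k^2-1)+\tfrac12v_j(D_j^2-1)+O(\delta^2)\\&=\tfrac12\Omega_{jk}(D_j^2+D_k^2)+O(\kappa\lambda^2).\end{aligned}$$

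Now $(D_j^2+D_k^2)/2=D_jD_k+O(\delta^2)$ and $\Omega_{jk}D_jD_k=\Theta_{jk}$. Hence (i) is $O(\kappa\lambda^2)$. It is also $O(1)$, and therefore $O(\sqrt\kappa\lambda)$. In the same way, (A.5) shows that each of $u_k$, $v_j$ and $u^\top\Gamma v$ equals $\Theta_{jk}+O(\sqrt\kappa\lambda)$.

**Bounding term (ii).** By (A.3), term (ii) is $O(L/N)$ with probability at least $1-Ce^{-10L}$.

**The variance.** Both $\psi$ and $\psi^2$ are sums of boundedly many products of at most four linear forms, whose coefficient vectors have bounded $\ell_2$ norm. Replace $\widetilde Y$ by $Z$ one factor at a time. By (A.1) and the Cauchy–Schwarz inequality, each replacement changes the expectation by $O(\delta)$. Since $\|\Gamma-\Sigma\|_2=O(\delta)$, replacing $Z$ by a $N(0,\Gamma)$ vector costs a further $O(\delta)$.

For $y\sim N(0,\Gamma)$, the covariance of $(u^\top y)(v^\top y)$ and $y_k^2$ is $2g_k(1+h_k)=O(\lambda)$, and similarly for $y_j^2$. The Gaussian fourth moment formula therefore gives

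$$\sigma^2=(u^\top\Gamma u)(v^\top\Gamma v)+(u^\top\Gamma v)^2+\Big[\tfrac12u_k^2\Gamma_{kk}^2+\tfrac12v_j^2\Gamma_{jj}^2+u_kv_j\Gamma_{jk}^2\Big]+O(\lambda).$$

The bracket is a variance, so it is nonnegative. Thus $1/128\le\sigma^2\le C$ for $C_0$ large, and

$$\sigma^2=(u^\top\Gamma u)(v^\top\Gamma v)+\Theta_{jk}^2(2+\Sigma_{jk}^2)+O(\sqrt\kappa\lambda)\le\sigma_{jk}^{*2}+C\sqrt\kappa\lambda. \tag{A.7}$$

**Conclusion.** By (A.3) and Bernstein's inequality, with probability at least $1-Ce^{-8L}$ the following hold for all pairs, along with the bound on (ii):

$$|U_{jk}|\le C\sqrt L,\qquad u^\top\widehat Vu=u^\top\Gamma u+O(\delta),\qquad\widehat V_{jk}=\Sigma_{jk}+O(\delta).$$

Then (A.6) shows that $\widehat\Theta_{jk}$ is bounded and equals $\Theta_{jk}+O(\sqrt\kappa\lambda)$. Consequently $1/C\le\widehat\sigma^2\le C$ and $|\widehat\sigma^2-\sigma^2|\le C\sqrt\kappa\lambda$. Together with (A.7), this proves (4.2). On the same event,

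$$|W_{jk}-U_{jk}|\le C\big(\sqrt{\kappa L}\,\lambda+\sqrt N\kappa\lambda^2+L/\sqrt N\big)\le Cr. \tag{A.8}$$

We now use the theorem of Sakhanenko (1984). It implies that a sum $S_N$ of $N$ independent centered variables, with unit variances and bounded subexponential norms, can be coupled with $S_N'\sim N(0,N)$ so that $\mathbb E\exp(|S_N-S_N'|/C)\le C\sqrt N$. By Markov's inequality, $U_{jk}$ is then within $CL/\sqrt N\le Cr$ of a standard normal variable, except with probability $e^{-8L}$. With (A.8), this proves (4.1) conditionally. Averaging over the training sample finishes the proof. □

### A.2 Proof of Corollary 4.5

The first three claims follow from (4.1), because $\Phi$ is Lipschitz and $(dn)^{-4}\le r_{jk}$.

For the power, condition on the training sample as above. By (A.6) and $\widehat\sigma/\sigma=1+o_{\mathbb P}(1)$, the test rejects when

$$|U_{jk}+\sqrt N\Theta_{jk}/\sigma|>z_\alpha+o_{\mathbb P}(1).$$

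The conditional power is thus $\beta_\alpha(\sqrt N\Theta_{jk}/\sigma)+o(1)$. By (A.7) and $\sigma_{jk}^*\ge1$, we have $\sigma\le(1+o(1))\sigma_{jk}^*$. The claim follows because $\beta_\alpha(x)$ increases with $|x|$ and $x\beta_\alpha'(x)$ is bounded. □

### A.3 Proof of Theorem 4.7

**Parts (a) and (b).** By (4.1) and a union bound over nonadjacent pairs,

$$\mathbb P(\widehat G(c)\not\subseteq G)\le d(d-1)\{1-\Phi(c-Cr_0)\}+o(1).$$

In (a) the right side tends to zero. In (b) we have $r_0(1+c)\to0$, so $1-\Phi(c-Cr_0)=(1+o(1))\{1-\Phi(c)\}$ and the right side tends to $\alpha$.

If $r_1=o(\sqrt{\log d})$, the same union bound gives $\max|W_{jk}|\le(2+\epsilon)\sqrt{\log d}$ with probability tending to one. Also $\max\kappa_{jk}L/m=r_1/\sqrt n\to0$, so (4.2) gives $\widehat\sigma_{jk}\le(1+o(1))\sigma_{jk}^*$ uniformly. The second claim of (a) follows from the triangle inequality.

**Part (c).** We use three known facts about centered vectors in $\mathbb R^q$ whose coordinates have unit variance.

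1. For $N$ i.i.d. vectors whose coordinates have bounded subexponential norms, the Gaussian approximation to the normalized sum holds uniformly over rectangles if $\log^5(qN)=o(N)$ (Koike, 2021; Chernozhukov et al., 2022).
2. The maximum of a Gaussian vector falls in a given interval of length $t$ with probability at most $Ct\sqrt{\log q}$ (Chernozhukov et al., 2015).
3. The Kolmogorov distance between the maxima of two Gaussian vectors tends to zero if their covariance matrices differ entrywise by $o(\log^{-2}q)$ (Chernozhukov et al., 2015).

Maxima of absolute values are covered by appending the negatives of the coordinates.

Condition on the training sample as above. Let $R$ be the correlation matrix of $(\psi_{jk}(\widetilde Y))_{j<k}$, and let $H$ be the distribution function of $\|N(0,R)\|_\infty$. Facts 1 and 2 and (A.8) give

$$\sup_x|\mathbb P(\max|W_{jk}|\le x)-H(x)|\to0.$$

Given all the data, the bootstrap statistic is distributed as $\|N(0,\widehat R)\|_\infty$, where $\widehat R$ is the sample correlation matrix of the $\psi_{jk}(Y_i-\bar Y)$. To compare $\widehat R$ with $R$, consider the $O(d^4)$ products of at most four factors $x^\top\widetilde Y_i$, where each $x$ is some $u^{(j)}$ or $e_j$. Each product has bounded variance, and exceeds $CL^2$ in absolute value with probability at most $Ce^{-10L}$. Truncate at this level and apply Bernstein's inequality and a union bound. With probability tending to one, all sample averages of these products are within

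$$C(\sqrt{L/N}+L^3/N)=O(\sqrt{L/n})$$

of their means. Expanding the products shows that centering at $\bar Y$ instead of $\mathbb EY$ changes the averages by the same order. The variances are bounded below, so $\|\widehat R-R\|_{\max}=O(\sqrt{L/n})=o(L^{-2})$.

By Fact 3, there is $\epsilon_n\to0$ such that, with probability tending to one, the bootstrap distribution function is uniformly within $\epsilon_n$ of $H$. Then every $\widehat c(\alpha')$ lies between the $(1-\alpha'-2\epsilon_n)$ and $(1-\alpha'+2\epsilon_n)$ quantiles of $H$, read as $\mp\infty$ for levels outside $(0,1)$. Since $H$ is continuous and all bounds are uniform over the training samples considered, the claim follows. □

### A.4 Proof of Theorem 4.8

We use a sparse mixture argument, as in Ren et al. (2015) and Cai and Guo (2017), hiding the connecting paths among many identical ones.

**Part (a).** Let $\varrho\in(0,1/2)$ be a small constant depending on $\nu$. Let $R=(\varrho^{|i-i'|})$ be of size $p\times p$, so that $R^{-1}$ is tridiagonal. Put

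$$J=\lfloor(d-2)/p\rfloor,\qquad a^2=\min\{\epsilon\log d/(8n),\ \varrho^2/K\},\qquad b=Ka^2\varrho^{p-1}.$$

For $\mathcal T\subseteq[J]$, define a centered Gaussian law $Q_{\mathcal T}$ as follows. The first two coordinates $(x_1,x_2)$ have a precision matrix with unit diagonal and off-diagonal entry $-b$. Given these, the next $Jp$ coordinates form $J$ independent blocks with covariance $R$. A block in $\mathcal T$ has mean $\mu=aR(x_1e_1+x_2e_p)$, and the other blocks have mean zero. Any remaining coordinates are independent standard normal.

Expanding the log density gives the precision matrix $\Pi$ of $Q_{\mathcal T}$. It equals $R^{-1}$ on each block. For each block in $\mathcal T$, it has an entry $-a$ joining node 1 to the first node of the block, and another joining node 2 to the last node. Finally,

$$\Pi_{11}=\Pi_{22}=1+|\mathcal T|a^2,\qquad\Pi_{12}=-b+|\mathcal T|a^2\varrho^{p-1}.$$

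For $|\mathcal T|\le K$, the norm $\|\Pi-I\|_2$ is at most an absolute constant times $\varrho$. So for small $\varrho$ the standardized model satisfies Assumption 4.1. Take $P_1=Q_\emptyset$, for which $\Theta_{12}=-b/(1-b^2)$, and $\mathcal P_0=\{Q_{\mathcal T}:|\mathcal T|=K\}$, for which $\Theta_{12}=0$. The graphs are as claimed.

The first two columns of the data have the same law in all these models. Condition on them. With probability tending to one, $\sum_i(x_{i1}^2+x_{i2}^2)\le4n$, and then

$$\eta:=\sum_{i=1}^n\mu_i^\top R^{-1}\mu_i\le8na^2\le\epsilon\log d.$$

Let $\mathcal T,\mathcal T'$ be independent uniform $K$-subsets of $[J]$. The conditional $\chi^2$ divergence of the uniform mixture over $\mathcal P_0$ from $P_1$ satisfies

$$1+\chi^2=\mathbb Ee^{\eta|\mathcal T\cap\mathcal T'|}\le(1+Ke^\eta/J)^K\le\exp(d^{1-\epsilon}/J)\to1.$$

The first inequality bounds the hypergeometric moment generating function by the binomial one. Hence the total variation distance tends to zero, which proves (a).

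**Part (b).** Repeat the construction with $p=1$, $b=0$, $K=n$, $a^2=\varrho^2/n$ and $\mu=ax_1$. Each graph is a star together with isolated nodes. Now $\eta\le1$ with probability tending to one, so $1+\chi^2\le\exp(en^2/J)\to1$. However, $\Theta_{11}=1+\varrho^2$ when $|\mathcal T|=K$, and $\Theta_{11}=1$ when $\mathcal T=\emptyset$. □

## B Proof of Auxiliary Lemmas in Appendix A

### B.1 Proof of Lemma A.1

**One coordinate.** Fix $a$, and let $\widehat\Phi$ be the empirical distribution function of the latent values $Z_{ia}$, $i\in\mathcal I_0$. Then $Y_a=q_a(Z_a)$, where $q_a$ is $\Phi^{-1}$ applied to $\widehat\Phi$ clipped to $[\tau,1-\tau]$. We claim that with probability at least $1-5e^{-10L}$,

$$|q_a(z)|\le|z|+2\ \text{ for all }z,\qquad\int(q_a(z)-z)^2\phi(z)\,dz\le C\delta^2. \tag{B.1}$$

Put $M=\Phi^{-1}(1-\tau)$ and $\pi(z)=\Phi(-|z|)$. Then $0<M\le\sqrt{2\log m}$ and $\pi\le2\phi$. For the empirical distribution function $\mathbb G$ of $m_0$ uniform variables, the ratio inequalities of Wellner (1978) give

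$$\mathbb P\Big(\sup_{t\ge\tau}|\mathbb G(t)/t-1|>1/2\Big)\le2e^{-m_0\tau/10}.$$

Applying this to both tails, we have $|\widehat\Phi-\Phi|\le\pi/2$ on $[-M,M]$, except with probability $4e^{-10L}$.

The function $\phi\circ\Phi^{-1}$ is concave and nonnegative on $[0,1]$. It is therefore at least $\phi(z)/2$ within distance $\pi(z)/2$ of $\Phi(z)$. For $|z|\le M$, clipping moves $\widehat\Phi(z)$ toward $\Phi(z)$, so the mean value theorem gives

$$|q_a(z)-z|\le2|\widehat\Phi(z)-\Phi(z)|/\phi(z)\le2. \tag{B.2}$$

For $z>M$, monotonicity gives $M-2\le q_a(z)\le M$, and the left tail is symmetric. This proves the first part of (B.1). Since $1-\Phi(M+t)\le\tau e^{-t^2/2}$ for $t\ge0$, the region $|z|>M$ contributes at most $C\tau\le C\delta^2$ to the integral.

By (B.2), the region $|z|\le M$ contributes at most $4\|m_0^{-1}\sum_i\xi_i\|^2$, where the norm is that of $L^2[-M,M]$ and

$$\xi_i(z)=\{\mathbb 1(Z_{ia}\le z)-\Phi(z)\}/\sqrt{\phi(z)}.$$

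These centered random functions satisfy

$$\mathbb E\|\xi_i\|^2\le\int_{-M}^M\frac\pi\phi\le4M\le CL,\qquad\|\xi_i\|^2\le\int_{-M}^M\frac1\phi\le4\int_{-M}^M\frac\phi{\pi^2}\le\frac8\tau.$$

For $\|w\|\le1$, the inner product $\langle\xi_i,w\rangle$ is a function of $Z_{ia}$ with derivative $-w/\sqrt\phi$ on $[-M,M]$ and zero elsewhere. Its variance is at most one by the Gaussian Poincaré inequality. Talagrand's inequality (Bousquet, 2002) now gives, with probability at least $1-e^{-x}$,

$$\Big\|\sum_i\xi_i\Big\|\le2\,\mathbb E\Big\|\sum_i\xi_i\Big\|+\sqrt{2m_0x}+2x\sqrt{8/\tau}.$$

At $x=10L$ the right side is $O(\sqrt{mL})$, which proves (B.1). A union bound gives (B.1) for all $a$.

**All coordinates.** We use Theorem 1 of Chen et al. (2015). If $Z\sim N(0,\Sigma)$ has unit variances and $\Sigma\preceq\nu I$, then for nonnegative measurable functions $w_a$,

$$\mathbb E\prod_aw_a(Z_a)\le\prod_a\{\mathbb Ew_a(Z_a)^\nu\}^{1/\nu}.$$

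By (B.1), $\mathbb Ee^{t\widetilde Y_a}\le e^{Ct^2}$ for all $t$. Taking $w_a(Z_a)=e^{x_a\widetilde Y_a}$ gives the first part of (A.1).

Next expand $q_a$ in orthonormal Hermite polynomials:

$$q_a(z)=c_{a0}+D_az+\sum_{i\ge2}c_{ai}H_i(z).$$

By (B.1) and Parseval's identity, $(D_a-1)^2+\sum_{i\ge2}c_{ai}^2\le C\delta^2$. Recall that $\mathbb EH_i(Z_a)H_{i'}(Z_b)=\mathbb 1(i=i')\Sigma_{ab}^i$. The entrywise powers satisfy $0\preceq\Sigma^{\odot i}\preceq\nu I$, because $(\nu I-\Sigma)\odot\Sigma^{\odot(i-1)}\succeq0$ by the Schur product theorem. Therefore

$$0\le x^\top(V-D\Sigma D)x=\sum_{i\ge2}\sum_{a,b}x_ac_{ai}\,\Sigma_{ab}^i\,x_bc_{bi}\le\nu\sum_ax_a^2\sum_{i\ge2}c_{ai}^2\le C\delta^2\|x\|_2^2.$$

Finally, $\operatorname{Cov}(\widetilde Y-Z)=(D-I)\Sigma(D-I)+V-D\Sigma D$, which gives the second part of (A.1). □

### B.2 Proof of Lemma A.2

Since $t_0\le C\log(m/L)$, for $C_0$ large we have $m_t\ge\max\{L,m/(8t^2)\}$ for $1\le t\le t_0$. Put $\zeta^t=(\widehat V_t-\Gamma)\Delta^t$. The vector $\Delta^t$ depends only on earlier batches. By (A.3), Lemma A.1, and a union bound over $j$, $t$ and coordinates, with probability at least $1-Ce^{-8L}$ we have

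$$\|\zeta^t\|_\infty\le Ct\delta\|\Delta^t\|_2\quad\text{for all }j\text{ and }t. \tag{B.3}$$

The constant here does not depend on $C_\lambda$.

Let $\rho=1-1/(4\nu^2)$. We show by induction that there is a decomposition

$$-\widehat g^{\,t}=\lambda z^t+w^t+b^t,\qquad z^t\in\partial\|u^t\|_1,\quad\|w^t\|_\infty\le\mu_t,\quad\|b^t\|_2\le\rho^t. \tag{B.4}$$

For $t=0$, take $z^0=w^0=0$ and $b^0=e_j$. Suppose (B.4) holds at $t-1$. The optimality condition for (3.2) is

$$-\widehat g^{\,t-1}=2\nu\Delta^t+\lambda z^t+\mu_{t-1}y^t \tag{B.5}$$

for some $z^t\in\partial\|u^t\|_1$ and $y^t\in\partial\|\Delta^t\|_1$. Equate the two expressions for $-\widehat g^{\,t-1}$ and take the inner product with $\Delta^t$:

$$2\nu\|\Delta^t\|_2^2=\langle b^{t-1},\Delta^t\rangle-\lambda\langle z^t-z^{t-1},\Delta^t\rangle+\big\{\langle w^{t-1},\Delta^t\rangle-\mu_{t-1}\|\Delta^t\|_1\big\}.$$

The subdifferential is monotone, so $\langle z^t-z^{t-1},\Delta^t\rangle\ge0$. The term in braces is nonpositive by Hölder's inequality. Hence $\|\Delta^t\|_2\le\rho^{t-1}/(2\nu)$.

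Since $\sup_tt^2(t+1)\rho^{t-1}<\infty$, we can fix $C_\lambda$ so that (B.3) gives

$$\|\zeta^t\|_\infty\le\frac\lambda{4t(t+1)}=\mu_t-\mu_{t-1}. \tag{B.6}$$

By (B.5) and the update of $\widehat g$,

$$-\widehat g^{\,t}=\lambda z^t+(\mu_{t-1}y^t-\zeta^t)+(2\nu I-\Gamma)\Delta^t.$$

Take the last two terms as $w^t$ and $b^t$. Then (B.6) and $\|2\nu I-\Gamma\|_2\le2\nu\rho$ give (B.4) at $t$.

At termination, $\widehat g^{\,t_0}=g+\sum_t\zeta^t$. Each of $\|\sum_t\zeta^t\|_\infty$, $\mu_{t_0}$ and $\rho^{t_0}$ is at most $\lambda/4$. Therefore $\|g+\lambda z^{t_0}\|_\infty\le3\lambda/4$, which implies (A.4). □

### B.3 Proof of Lemma A.3

By (A.4), $u^\top g\le0$, so $u^\top\Gamma u\le u_j$. This gives $\|u\|_2\le2\nu$ and $\|g\|_2\le C$. The Cauchy–Schwarz inequality gives

$$u_j^2\le\Omega_{jj}\,u^\top\Gamma u,\qquad(1-2\lambda)^2\le(\Gamma u)_j^2\le\Gamma_{jj}\,u^\top\Gamma u.$$

Hence $1/8\le u^\top\Gamma u\le\Omega_{jj}$.

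Let $(S,F)$ attain the minimum in Definition 2.1, and measure distances in the graph left after the deletions. Put $S^+=S\cup\{j,k\}$. Since $|S^+|\le2\kappa$, both $\|g_{S^+}\|_2^2$ and $\|h_{S^+}\|_2^2$ are at most $8\kappa\lambda^2$.

For $t\ge0$, let $A_t$, $M_t$ and $B_t$ be the nodes outside $S^+$ whose distance from $j$ is less than, equal to, and greater than $t$, respectively. Infinite distances are allowed. For $t\ge1$, every edge of $G$ between $B_t$ and $A_t\cup\{j\}$ belongs to $F$. By (A.2),

$$\sum_{b\in B_t}\ \sum_{a\in A_t\cup\{j\}}|\Omega_{ba}|\le2\kappa\lambda. \tag{B.7}$$

**Step 1: an energy inequality.** Fix $t\ge1$ and write $A=A_t$, $B=B_t$ and $M=M_t\cup S^+$. From $u=\Omega e_j+\Omega g$,

$$g_B^\top u_B=g_B^\top\Omega_{BB}g_B+g_B^\top\Omega_{BM}g_M+g_B^\top(\Omega_{Bj}+\Omega_{BA}g_A).$$

By (A.4), the left side is at most $-\lambda\|u_B\|_1/4$. By (B.7), the last term is at most $4\kappa\lambda^2$ in absolute value. Thus

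$$\frac1{2\nu}\|g_B\|_2^2+\frac\lambda4\|u_B\|_1\le2\nu\|g_B\|_2\|g_M\|_2+4\kappa\lambda^2.$$

Young's inequality gives a constant $C_1=C_1(\nu)$ such that

$$\|g_{B_t}\|_2^2+\lambda\|u_{B_t}\|_1\le C_1\big(\|g_{M_t}\|_2^2+\kappa\lambda^2\big). \tag{B.8}$$

**Step 2: geometric decay.** We iterate (B.8) by the hole-filling device of Widman (1971). Put $x_t=\|g_{B_t}\|_2^2$, so that $\|g_{M_t}\|_2^2=x_{t-1}-x_t$. With $\theta=C_1/(1+C_1)<1$, inequality (B.8) yields $x_t\le\theta(x_{t-1}+\kappa\lambda^2)$. Therefore

$$x_t\le C\theta^t+C_1\kappa\lambda^2.$$

From now on let $t=\lfloor\ell/2\rfloor$, and fix $C_\ell$ so that $\theta^{t-1}\le1/n$. Since $1/n\le\lambda^2$, we have $x_{t-1}\le C\kappa\lambda^2$. Write $A=A_t$ and $B=B_t$, and note that $A^c=B_{t-1}\cup S^+$. Using (B.8) once more,

$$\|g_{A^c}\|_2^2+\lambda\|u_B\|_1\le C\kappa\lambda^2. \tag{B.9}$$

The same argument applies to $(v,h)$, with distances measured from $k$. The distance from $j$ to $k$ exceeds $2t$, so every node of $A\cup M_t$ is at distance greater than $t$ from $k$. Since $B^c=A\cup M_t\cup S^+$, we obtain

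$$\|h_{B^c}\|_2^2+\lambda\|v_A\|_1\le C\kappa\lambda^2,\qquad\|\Omega_{Ak}\|_1\le2\kappa\lambda. \tag{B.10}$$

**Step 3: the bias.** Split the sum $\sum_{a,b}g_a\Omega_{ab}h_b$ according to whether $a\in A$, $b\in B$, or neither. Using $\Omega h=v-\Omega e_k$ and $\Omega g=u-\Omega e_j$, inclusion and exclusion gives

$$g^\top\Omega h=g_A^\top(v_A-\Omega_{Ak})+h_B^\top(u_B-\Omega_{Bj})-g_A^\top\Omega_{AB}h_B+g_{A^c}^\top\Omega_{A^cB^c}h_{B^c}.$$

The first three terms are $O(\kappa\lambda^2)$ by (B.7), (B.9), (B.10) and $\|g\|_\infty,\|h\|_\infty\le2\lambda$. The fourth is at most $2\nu\|g_{A^c}\|_2\|h_{B^c}\|_2=O(\kappa\lambda^2)$ in absolute value. Identity (3.1), with $\Gamma$ and $\Omega$ in place of $\Sigma$ and $\Theta$, now gives the first part of (A.5).

For the second part, (B.9) and (B.10) give

$$|u_k-\Omega_{jk}|=|\Omega_{kA}g_A+\Omega_{kA^c}g_{A^c}|\le C(\kappa\lambda^2+\sqrt\kappa\lambda).$$

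This is $O(\sqrt\kappa\lambda)$ if $\kappa\lambda^2\le1$. Otherwise the same conclusion follows from $\|u\|_2\le2\nu$. The bound for $v_j$ is symmetric. □
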